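# Shallow Networks with an Output Activation Need exp(Θ(n/log n)) Nodes for GMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of a neural network with one hidden layer and a freely chosen output activation that approximates a Gaussian mixture model (GMM) in $\mathbb R^n$ to relative error $\delta$. For well-conditioned GMMs with a bounded number of components and $1/n\le\delta\le1/2$, the worst-case number of nodes is $\exp(\Theta(n\log(1/\delta)/\log n))$. The lower bound holds for two Gaussians, with unrestricted weights, arbitrary continuous hidden activations and a completely arbitrary output activation. The upper bound is attained by raising the output to a power. At fixed accuracy the separation from deep networks is therefore nearly exponential, but not exponential.

## 1 Introduction

Gaussian mixtures are a natural test of whether depth matters for the functions used in classification. Jalali, Nuzman and Saniee (2019), JNS from here on, proved that a deep neural network (DNN) with two hidden layers and $O(n)$ nodes approximates the discriminant function of a GMM in relative error. They also proved that a shallow neural network (SNN), with one hidden layer, needs exponentially many nodes or exponentially large coefficients, even for a single Gaussian.

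Their definition of a network, in their equation (1), includes an activation at the output node. Their converse assumes that this activation is the identity. The difference matters, because $n$ squaring nodes and an exponential output compute a single Gaussian exactly. There are then two possibilities: 1) a well-chosen output activation makes SNNs efficient for mixtures too, or 2) mixtures need the second hidden layer whatever is done at the output.

We show that the second possibility holds, already for two Gaussians. We also show that the output activation does help. At fixed accuracy, the best choice divides the logarithm of the worst-case number of nodes by a factor of order $\log n$.

### 1.1 Background

The exponential lower bounds for SNNs on real inputs that we know of, from Eldan and Shamir (2016) to Zhu and Ren (2026), concern a linear output. Many of their hard functions are radial or depend on one inner product, and these take only $O(n)$ nodes once the activations are free. The difficulty with an unknown output activation is that the hidden layer no longer has to be close to any given function. It only has to put the inputs in the right order, and its values may grow at any rate.

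Our results consist of the following steps:

- A reduction from approximating a GMM to ordering points by their density (Section 2)
- A construction with $\exp(O(n\log(1/\delta)/\log n))$ sigmoid or ReLU nodes (Theorem 1)
- A matching lower bound for all weights and all output activations (Theorem 2)
- A proof that the two usual outputs, linear and exponential, need $e^{\Omega(n)}$ nodes (Theorem 3)

### 1.2 Notations

Logarithms are natural, $\|x\|$ is the Euclidean norm, and $\|\nu\|$ is the total variation of a signed measure. The sphere $S^{m-1}$ carries the uniform probability measure. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $\delta$. Throughout, $g(\tau)=\log\cosh\tau$.

### 1.3 Shallow networks and the output activation $\phi$

An SNN with $N$ nodes computes
$$\hat d(x)=\phi(f(x)),\qquad f(x)=\sum_{i=1}^N h_i(\langle w_i,x\rangle).$$
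The vectors $w_i\in\mathbb R^n$ are arbitrary. The $h_i:\mathbb R\to\mathbb R$ are arbitrary continuous functions, which absorb the biases and coefficients. The output activation $\phi:\mathbb R\to\mathbb R$ is any function. It need not be monotone or continuous, and it may depend on the target.

This model contains every feedforward network with continuous first-layer activations whose second hidden layer has one node, since all later layers can be absorbed into $\phi$.

### 1.4 GMMs and their discriminant functions

Up to the class prior, which only rescales the output, the discriminant function of a class is its density
$$d(x)=\sum_{j=1}^Jc_j(x),\qquad c_j(x)=\pi_j|2\pi\Sigma_j|^{-1/2}\exp\!\big(-\tfrac12(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\big),$$
where $\pi_j>0$ and $\sum_j\pi_j=1$. As JNS observe, $nJ$ squaring nodes followed by $J$ exponential nodes compute $d$ exactly.

Our lower bounds apply to every GMM with $J=2$ that satisfies the following assumptions for a fixed $\kappa\in(0,1/2)$.

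**Assumption 1 (Crossing covariances).** At least $\kappa n$ eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are at least $1+\kappa$, and at least $\kappa n$ are at most $1/(1+\kappa)$.

**Assumption 2 (Overlap).** Some point $x_*$ has $c_1(x_*)=c_2(x_*)$ and $(x_*-\mu_j)^T\Sigma_j^{-1}(x_*-\mu_j)\le(1-\kappa)n$ for $j=1,2$.

Both hold, with $\kappa=1/3$ and $x_*=0$, for
$$\tfrac12\mathcal N\big(0,\operatorname{diag}(I_{n/2},2I_{n/2})\big)+\tfrac12\mathcal N\big(0,\operatorname{diag}(2I_{n/2},I_{n/2})\big).\tag{1}$$
For odd $n$, append a common coordinate of variance one to the mixture in dimension $n-1$.

## 2 Connection between approximation and ordering

We use the notion of approximation under which JNS prove their $O(n)$ bound.

**Definition 1 (JNS).** A function $\hat d$ is a $(\delta,q)$-approximation of $d$ if there is a threshold $t>0$ such that the set $\{d\ge t\}$ has probability at least $1-q$ under $d$, and
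$$|\hat d-d|\le\delta d\ \text{ on }\{d\ge t\},\qquad 0\le\hat d\le(1+\delta)t\ \text{ on }\{d<t\}.$$

Put $\epsilon=\kappa/(2+\kappa)$ and $L=\kappa n/4$. For $x=(y,z)\in\mathbb R^m\times\mathbb R^m$, let $u=\|y\|^2/2$, $v=\|z\|^2/2$ and
$$H(x)=u+v-g\big(\epsilon(u-v)\big).$$
The following lemma removes $\phi$ from the problem.

**Lemma 1.** Let $d$ satisfy Assumptions 1 and 2. Let $n\ge n_0(\kappa,q)$, $2\le m\le\kappa n/2-1$ and $0<\delta\le1/2$. Suppose that the SNN $\phi\circ f$ is a $(\delta,q)$-approximation of $d$ with threshold $t$. Then $\mathbb R^n$ contains an affine copy of $\mathbb R^{2m}$ on which:

1. $d=d(x_*)e^{-H}$, and $d\ge t$ wherever $H\le L$.
2. With $\Delta=3\delta$, and after replacing $f$ by $-f$ if necessary,
$$f(x)<f(x')\quad\text{whenever}\quad H(x)+\Delta\le H(x')\le L.\tag{2}$$

The proof is in Appendix A.

## 3 Sufficiency of one hidden layer with $\exp(O(n/\log n))$ nodes

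### 3.1 Overview

On the set $\{d\ge t\}$ the density varies by a factor $e^{O(n)}$. The cost of the standard random construction of an SNN is polynomial in this factor. The root $d^\lambda$ varies only by $e^{O(\lambda n)}$, so we let the hidden layer approximate $d^\lambda$ and raise the result to the power $1/\lambda$. The obstacle is that $d^\lambda$ is not a mixture of Gaussians. We show that it is close to a signed mixture of Gaussians whose total weight stays affordable down to $\lambda\approx\log(1/\delta)/\log n$.

**Theorem 1.** Fix $J\ge1$, $\Lambda\ge1$ and $q\in(0,1)$. Let $n\ge2$ and $1/n\le\delta\le1/2$. Every GMM with at most $J$ components and covariance eigenvalues in $[1/\Lambda,\Lambda]$ has a $(\delta,q)$-approximation by an SNN with
$$\log N\le C\,\frac{n\log(1/\delta)}{\log n},$$
where $C=C(J,\Lambda,q)$. The hidden nodes can be all sigmoids or all ReLUs. The output activation is $\phi(s)=\max(s,0)^r$, for a positive integer $r$ of order $\log n/\log(1/\delta)$.

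The proof has two ingredients. The first expresses a root of a sum through products of nonnegative powers.

**Lemma 2.** For each $J$ there is $C_J\ge1$ with the following property. For $\lambda,\delta\in(0,1/2]$ there is a signed measure $\nu$ on $\{\alpha\in[0,\infty)^J:\sum_j\alpha_j=\lambda\}$ such that $\|\nu\|\le\exp(\delta^{-C_J/\lambda})$ and, for all $y\in(0,\infty)^J$,
$$\Big|\Big(\sum_jy_j\Big)^\lambda-\int\prod_jy_j^{\alpha_j}\,d\nu(\alpha)\Big|\le\frac{\lambda\delta}4\Big(\sum_jy_j\Big)^\lambda.$$

The second is a known sampling bound, in the form we need.

**Lemma 3.** Let $n\ge2$ and $G(x)=\int\beta_\alpha e^{-\|A_\alpha x+b_\alpha\|^2/2}\,d\nu(\alpha)$, where $\beta_\alpha\in[0,1]$, $A_\alpha\in\mathbb R^{n\times n}$ and $b_\alpha\in\mathbb R^n$ are measurable in $\alpha$. For every $\eta>0$, some linear combination of at most $C(1+n^3\|\nu\|^2/\eta^2)$ sigmoid nodes, or ReLU nodes, is within $\eta$ of $G$ on all of $\mathbb R^n$.

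The lemmas are proved in Appendices B and C.

**Proof of Theorem 1.** Take $t=(q/J)^2(8\pi\Lambda)^{-n/2}$. Then
$$\int_{d<t}d\le\sum_j\int_{c_j<t}c_j\le\sqrt t\sum_j\int\sqrt{c_j}\le J\sqrt t\,(8\pi\Lambda)^{n/4}=q.$$
The maximum $M$ of $d$ is at most $(\Lambda/2\pi)^{n/2}$, so $\log(M/t)\le Cn$. Set
$$r=\max\Big\{1,\Big\lfloor\frac{\log n}{2C_J\log(1/\delta)}\Big\rfloor\Big\},\qquad\lambda=\frac1r\le\frac{4C_J\log(1/\delta)}{\log n}.$$
If $r\ge2$, take $\nu$ from Lemma 2, so that $\|\nu\|\le e^{\sqrt n}$. If $r=1$, let $\nu$ have unit mass at each vertex of the simplex. In that case $\|\nu\|\le J$ and the approximation in Lemma 2 is exact.

Each product $\prod_jc_j^{\alpha_j}$ is a Gaussian function of height at most $M^\lambda$. Apply Lemma 3 to $M^{-\lambda}\int\prod_jc_j^{\alpha_j}d\nu$ with $\eta=(\lambda\delta/4)(t/M)^\lambda$. After rescaling we obtain $f$ with
$$|f-d^\lambda|\le\frac{\lambda\delta}4(d^\lambda+t^\lambda)\ \text{ on }\mathbb R^n,\qquad\log N\le2\lambda\log(M/t)+2\sqrt n+C\log n.$$
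This is the claimed size.

On $\{d\ge t\}$ we have $|f/d^\lambda-1|\le\lambda\delta/2$. Hence $1-\delta/2\le f^r/d\le e^{\delta/2}\le1+\delta$. On $\{d<t\}$ we have $f\le(1+\lambda\delta/2)t^\lambda$, so $0\le\max(f,0)^r\le(1+\delta)t$. ∎

## 4 Nearly exponential size of SNN for every output activation

We now show that no choice of activations or weights improves the order of the exponent in Theorem 1.

**Theorem 2.** Fix $\kappa\in(0,1/2)$ and $q\in(0,1)$. Let $n\ge n_0(\kappa,q)$ and $1/n\le\delta\le1/2$, and let $d$ satisfy Assumptions 1 and 2. Every SNN that is a $(\delta,q)$-approximation of $d$ has
$$\log N\ge c\,\frac{n\log(1/\delta)}{\log n},$$
where $c=c(\kappa)>0$.

For the mixture (1), the smallest SNN therefore has $\exp(\Theta(n/\log n))$ nodes when $\delta$ is fixed. It has $\exp(\Theta(n))$ nodes when $\delta=n^{-a}$ with $0<a\le1$ fixed.

The proof first limits the growth of $f$. It then replaces two averages of $f$ by polynomials of degree $O(\log(nN))$, and finally compares these polynomials in the complex plane. We use four lemmas, proved in Appendices D and E.

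Say that a continuous function $F(\theta,\omega)$ on $S^{m-1}\times S^{m-1}$ *has $N$ directions* if there are unit vectors $v_1,\dots,v_N$ such that, for every $\theta$,
$$F(\theta,\omega)=\sum_{i=1}^Nh_{i,\theta}(\langle v_i,\omega\rangle)$$
with continuous $h_{i,\theta}$. Write $s=\langle\theta,\omega\rangle$. Let $\bar F(s)$ be the rotation-invariant average of $F$ over the pairs with inner product $s$. It is continuous in $s$.

In the next two lemmas $F$ has $N$ directions, $m=16\ell$ for a positive integer $\ell$, and $N\le4^{\ell-1}$.

**Lemma 4.** Suppose that $F\ge0$ everywhere, $F\le B_1$ where $s\le3/4$, and $F\ge B_2$ where $s\ge7/8$. Then $B_2\le4^mB_1$.

**Lemma 5.** Suppose that $|F|\le1$, and let $K\ge1$ be an integer. Some real polynomial of degree at most $Km$ is within $(4K^{-1/4})^m$ of $\bar F$ on $[-1/2,1/2]$.

The other two lemmas concern polynomials in one variable.

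**Lemma 6.** Let $P$ be a real polynomial of degree at most $k$, with $|P|\le2$ on $[-W,W]$ and $P(W/4)-P(-W/4)\ge\beta/2>0$. Let $j\le k$ be a positive integer with $(5/4)^j>2k^2/\beta$. Then some $b\in(-W/2,W/2)$ satisfies $|P'(b)|\ge(15/16)^j\beta/W$ and
$$|P'(b+z)|\le|P'(b)|\,e^{10k|z|/W}\qquad(z\in\mathbb C,\ |z|\le W/4).$$

**Lemma 7.** Let $T\ge3$, $\lambda\ge1/T$ and $0<\delta\le1/2$. Let $p_1,p_2$ be real polynomials with $p_1(0)=0$, $p_1'(0)=1$ and $\deg p_2\le\lambda T$. Suppose that
$$|p_1'(z)|\le e^{\lambda|z|}\qquad(z\in\mathbb C,\ |z|\le T),$$
$$|p_2(\tau)-p_1(-g(\tau))|\le8\delta e^{\lambda|\tau|}\qquad(-T\le\tau\le T).$$
Then $\lambda\ge c\min\{1,\log(1/\delta)/\log T\}$, with $c$ absolute. If also $|p_2(\tau)|\le|\tau|+4$ on $[-T,T]$, then $\lambda\ge c$.

**Proof of Theorem 2.** Put $\ell=\lceil\log(nN)\rceil$ and $m=16\ell$. Then $N\le4^{\ell-1}$ and $m\ge16\log n$. It suffices to prove
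$$m\ge c\,n\log(1/\delta)/\log n.\tag{3}$$
This is clear if $m>\kappa n/2-1$. Otherwise Lemma 1 applies, and we may regard $f$ as a function on $\mathbb R^{2m}$ that satisfies (2).

Given $|\gamma|\le a$, choose real $\beta_1,\beta_2$ with $\beta_1^2+\beta_2^2=a$ and $2\beta_1\beta_2=\gamma$. Define two families of points,
$$x^\pm(\theta,\omega)=(\beta_1\omega+\beta_2\theta,\ \beta_1\omega\pm\beta_2\theta).$$
At these points $u=(a+\gamma s)/2$ and $v=(a\pm\gamma s)/2$. Therefore
$$H(x^+)=a+\gamma s,\qquad H(x^-)=a-g(\epsilon\gamma s).$$
A node with weight vector $(w',w'')$ depends on $\omega$ only through $\langle w'+w'',\omega\rangle$. So both functions $f(x^\pm)$ have $N$ directions.

Let $a_0=L/2$ and $W=\epsilon L/20$. Note that $W$ is of order $n$ and $W\le n$.

*Step 1: limiting the growth of $f$.* For $0\le a\le L$, let $\psi(a)$ be the value of $f$ at some point with $H=a$. For $I=[a,a']$, write $\psi(I)=\psi(a')-\psi(a)$. Suppose that the intervals $I\subset I'\subset[a_0-3W,a_0+3W]$ share an endpoint, and that $|I|\ge100\Delta$ and $|I'|\le1.05|I|$. We claim that
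$$\psi(I')\le4^m\psi(I).\tag{4}$$

Suppose first that they share the left endpoint $e$. Put $\gamma=\frac47(|I|-2\Delta)$ and take the family $x^+$ with $H=e+\Delta+\gamma(1+s)$. These values lie in $[a_0-4W,a_0+4W]\subset[0,L]$. By (2), the function $F=f(x^+)-\psi(e)$ is positive, and:

- If $s\le3/4$, then $H\le e+|I|-\Delta$, so $F\le\psi(I)$.
- If $s\ge7/8$, then $H\ge e+\Delta+\frac{15}{14}(|I|-2\Delta)\ge e+|I'|+\Delta$, so $F\ge\psi(I')$.

Lemma 4 gives (4). For a shared right endpoint $e$, use $H=e-\Delta-\gamma(1+s)$ and $F=\psi(e)-f(x^+)$.

At most 70 such extensions lead from $[a_0-W/8,a_0+W/8]$ to $[a_0-3W,a_0+3W]$. Apply an increasing affine map to $f$ so that $\psi(a_0-3W)=0$ and $\psi(a_0+3W)=1$. Then $0<f<1$ wherever $|H-a_0|\le2W$. With $A=4^{70}$, we have
$$\psi(a_0+W/8)-\psi(a_0-W/8)\ge A^{-m}.\tag{5}$$

*Step 2: the first polynomial.* Fix an integer $A_1$ with $(5/4)^{A_1}\ge2A$, and let $A_2=A(16/15)^{A_1}$. Fix an integer $K\ge A_1$ with $4K^{-1/4}\le1/(3A_2)$. These are absolute constants. Put
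$$k=Km,\qquad\eta=(3A_2)^{-m},\qquad\lambda=10k/W,\qquad T=W/8.$$

Take the family $x^+$ with $H=a_0+2Ws$. Let $\Psi_1(\tau)$ be the average of $f$ on it at $s=\tau/(2W)$. This is an average over points with $H=a_0+\tau$. By Lemma 5, some polynomial $P_1$ of degree at most $k$ has $|P_1-\Psi_1|\le\eta$ on $[-W,W]$. In particular $|P_1|\le2$ there. By (2) and (5),
$$P_1(W/4)-P_1(-W/4)\ge A^{-m}-2\eta\ge A^{-m}/2.$$
Apply Lemma 6 with $\beta=A^{-m}$ and $j=A_1m$. Its condition holds because $2^m>2k^2$ for large $n$. We obtain $|b|<W/2$ with $|P_1'(b)|\ge A_2^{-m}/W$, and hence
$$\eta/|P_1'(b)|\le3^{-m}W\le1/n\le\delta.\tag{6}$$
The polynomial
$$p_1(z)=\frac{P_1(b+z)-P_1(b)}{P_1'(b)}$$
has $p_1(0)=0$, $p_1'(0)=1$, and $|p_1'(z)|\le e^{\lambda|z|}$ for $|z|\le W/4$.

*Step 3: the second polynomial.* If $\lambda\ge1/3$, then (3) holds. So assume $\lambda<1/3$, which gives $e^{\lambda\Delta}\le2$.

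Take the family $x^-$ with $a=a_0+b$ and $\gamma=W/(4\epsilon)=L/80$. Let $\Psi_2(\tau)$ be the average of $f$ on it at $s=4\tau/W$. This is an average over points with $H=a_0+b-g(\tau)$. On the whole family $|H-a_0|\le W$, so Lemma 5 applies. It gives a polynomial $P_2$ of degree at most $k$ with $|P_2-\Psi_2|\le\eta$ on $[-T,T]$. On that interval, (2) gives
$$\Psi_1(b-g(\tau)-\Delta)\le\Psi_2(\tau)\le\Psi_1(b-g(\tau)+\Delta).$$
It follows that
$$|P_2(\tau)-P_1(b-g(\tau))|\le2\eta+\Delta\max_{|h|\le\Delta}|P_1'(b-g(\tau)+h)|.$$
Let $p_2=(P_2-P_1(b))/P_1'(b)$. Using (6) and $0\le g(\tau)\le|\tau|$, we get
$$|p_2(\tau)-p_1(-g(\tau))|\le2\delta+3\delta e^{\lambda(|\tau|+\Delta)}\le8\delta e^{\lambda|\tau|}.$$

Since $\deg p_2\le k\le\lambda T$, Lemma 7 applies. As $T\le n$ and $\delta\ge1/n$, it gives $10Km/W=\lambda\ge c\log(1/\delta)/\log n$. This proves (3). ∎

## 5 Exponential size for linear and exponential outputs

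It is usual to let the hidden layer fit either the density or its logarithm. At fixed accuracy, both choices are worse than the root used in Theorem 1.

**Theorem 3.** Under the hypotheses of Theorem 2, suppose that $\phi(s)=s$ or $\phi(s)=e^s$. Then $\log N\ge c(\kappa)\,n$.

**Proof.** Keep the parameters of the preceding proof. We must show $m\ge cn$, and may again assume that Lemma 1 applies.

If $\phi(s)=s$, then $f/d(x_*)$ lies between $e^{-H}/2$ and $3e^{-H}/2$ on $\{H\le L\}$. After the normalization in Step 1, the left side of (5) is therefore at most
$$\frac{3e^{W/8}}{e^{3W}-3e^{-3W}}\le e^{-2W}.$$
Hence $m\ge2W/\log A$.

If $\phi(s)=e^s$, then $\tilde f=\log d(x_*)-f$ is within $\log2$ of $H$ on $\{H\le L\}$. Apply Lemma 5 to $\tilde f/L$ on the family $x^-$ with $a=a_0$ and $\gamma=L/80$. After rescaling and subtracting $a_0$, we get a polynomial $p_2$ of degree at most $k$ with $|p_2+g|\le\log2+L\eta\le4$ on $[-T,T]$. The last statement of Lemma 7, with $p_1(z)=z$ and $\delta=1/2$, gives $10Km/W\ge c$. ∎

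## 6 Related work

The closest work is JNS, from which we take the network model, the targets and Definition 1. For a linear output, exponential lower bounds with restricted weights were also proved by Daniely (2017), by Safran, Reichman and Valiant (2025), and for Gaussian inputs by Bortolotto, Ganacim and Oliveira (2026). Bounds with unrestricted weights appear in Eldan and Shamir (2016), Venturi et al. (2022) and Zhu and Ren (2026). The last paper also reports that the weight restriction has been removed for radial targets under Gaussian inputs. The linear case of Theorem 3 is of this known kind, and we include it for comparison.

For Boolean inputs and a threshold output, sign-rank methods give strong bounds when the first-layer weights are restricted (Forster, 2002; Mukherjee and Basu, 2017). Functions of the form $\phi(\sum_ih_i(x_i))$ are called nomographic, and their limitations are classical (Arnold, 1957; Buck, 1982). In that theory the directions are the coordinate axes. We know of no earlier superpolynomial depth separation that allows arbitrary directions, weights and output activation together.

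Several of our tools have earlier sources.

- Averaging down to a univariate polynomial goes back to Minsky and Papert (1969).
- The harmonic expansion on a product of spheres in Lemma 5 follows Daniely (2017). We replace his weight bound by a dimension count, an idea familiar from ridge approximation (Maiorov, 1999).
- Lemma 3 combines the sampling argument of Barron (1992) with the half-space representation of a Gaussian (Cheang and Barron, 2000; Kainen, Kůrková and Vogt, 2007).
- The factor $\log n$ has the same origin as the logarithmic rate of polynomial approximation with weight $e^{-|\tau|}$ (Freud, Giroux and Rahman, 1978; Lubinsky, 2007; Bizeul and Klartag, 2025). Inequality (10) below is a standard estimate from that subject (Koosis, 1988).

## 7 Remarks and conclusion

The mixture (1) is computed exactly by $n$ nodes in a first hidden layer and two nodes in a second. With only one node in the second layer, whatever its activation, approximating it to fixed relative error takes $\exp(\Theta(n/\log n))$ nodes in the first. We close with two remarks on the scope of this result.

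First, continuity of the hidden activations cannot be dropped while $\phi$ is arbitrary. With discontinuous staircase activations, $n$ nodes can encode in one integer the cell of a fine grid that contains $x$. Then $\phi$ can look up the density.

Second, Theorem 2 uses the pointwise guarantee in Definition 1. It is not a lower bound on misclassification probability or on other average errors. We have also treated $J$ as fixed, as JNS do, and we leave open the dependence of the exponent on $J$.

## Appendices

### A Proof of Lemma 1

*The affine subspace.* Choose linear coordinates in which $\Sigma_1^{-1}=I+B$ and $\Sigma_2^{-1}=I-B$. An eigenvalue $\beta$ of $B$ corresponds to the eigenvalue $(1+\beta)/(1-\beta)$ of $\Sigma_1^{-1}\Sigma_2$. So $B$ has at least $\kappa n$ eigenvalues $\ge\epsilon$ and at least $\kappa n$ eigenvalues $\le-\epsilon$.

Compress $B$ to the orthogonal complement of $\nabla\log c_1(x_*)$ and $\nabla\log c_2(x_*)$. By interlacing, at least $\kappa n-2\ge2m$ eigenvalues of each kind remain. Pairing eigenvectors of opposite kinds gives $2m$ planes, which are mutually orthogonal for both $I$ and $B$. On the unit circle of each plane, the form $e^TBe$ takes every value in $[-\epsilon,\epsilon]$.

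Choose a unit vector with value $\epsilon$ in each of the first $m$ planes, and one with value $-\epsilon$ in each of the others. In the coordinates that these vectors define around $x_*$,
$$c_1=c_1(x_*)e^{-(u+v)-\epsilon(u-v)},\qquad c_2=c_2(x_*)e^{-(u+v)+\epsilon(u-v)}.$$
Since $c_1(x_*)=c_2(x_*)$, we get $d=d(x_*)e^{-H}$.

*The threshold.* Suppose that $t\ge d(x_*)e^{-L}$. At any $x\in\mathbb R^n$ with $d(x)\ge t$, the larger component satisfies $c_j(x)\ge d(x)/2\ge c_j(x_*)e^{-L}$. By Assumption 2,
$$(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\le(1-\kappa)n+2L=(1-\kappa/2)n.$$
So $\{d\ge t\}$ has probability at most $2\,\mathbb P[\chi_n^2\le(1-\kappa/2)n]\le16/(\kappa^2n)$. For large $n$ this is less than $1-q$, a contradiction. This proves the first statement.

*The ordering.* The function $H$ is continuous, and along each ray from the origin it increases strictly from $0$ to $\infty$. The point at level $a$ on the ray of direction $\omega$ therefore depends continuously on $(a,\omega)$. Hence the set
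$$\{(x,x'):H(x)+\Delta\le H(x')\le L\}$$
is a continuous image of the product of a triangle and two spheres, and it is connected. On this set,
$$\hat d(x)\ge(1-\delta)e^{3\delta}d(x')>(1+\delta)d(x')\ge\hat d(x').$$
So the continuous function $f(x')-f(x)$ never vanishes there, and it has constant sign. ∎

### B Proof of Lemma 2

We first represent the root by products with complex exponents. The following lemma then converts these to real exponents.

**Lemma 8.** For $0<\rho\le1$ and $0<\eta\le1/2$, there are finitely many real $z_l\in(-\rho,\rho)$ and complex $a_l$ with $\log\sum_l|a_l|\le e^{C/\rho}\log^2(1/\eta)$, such that
$$\Big|\Phi(i)-\sum_la_l\Phi(z_l)\Big|\le\eta\sup|\Phi|$$
for every bounded analytic $\Phi$ on the strip $|\operatorname{Re}z|<\rho$.

*Proof.* The map $\zeta=\tan(\pi z/4\rho)$ takes the strip onto the unit disc and its real segment onto the real diameter. It takes $i$ to $iy$, where $y=\tanh(\pi/4\rho)$. We have $y\ge1/2$ and $1-y\ge e^{-2/\rho}$. Regard $\Phi$ as a function of $\zeta$.

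For $l=1,\dots,K$, put $\zeta_l=l/(2K)$ and
$$B(\zeta)=\prod_l\frac{\zeta-\zeta_l}{1-\zeta_l\zeta},\qquad a_l=\frac{B(iy)}{B'(\zeta_l)(iy-\zeta_l)}.$$
Apply the residue theorem to $\Phi(\zeta)/(B(\zeta)(\zeta-iy))$ on circles of radius tending to one. It gives
$$\Big|\Phi(iy)-\sum_la_l\Phi(\zeta_l)\Big|\le\frac{|B(iy)|}{1-y}\sup|\Phi|.$$
Each factor of $B(iy)$ has squared modulus
$$1-\frac{(1-y^2)(1-\zeta_l^2)}{1+\zeta_l^2y^2}\le1-\tfrac35(1-y).$$
So $|B(iy)|\le e^{-0.3K(1-y)}$, and $K=\lceil4e^{2/\rho}(2/\rho+\log(1/\eta))\rceil$ gives the required error. Finally, $|B'(\zeta_l)|\ge(2K)^{1-K}$. Hence $\sum_l|a_l|\le(2K)^K\le e^{K^2}$. ∎

In the rest of this appendix, constants depend only on $J$.

*Decomposition.* For nonempty $\mathcal T\subseteq\{1,\dots,J\}$, let
$$I_{\mathcal T}(y)=\frac\lambda{\Gamma(1-\lambda)}\int_0^\infty\prod_{j\in\mathcal T}(1-e^{-sy_j})\,s^{-1-\lambda}ds.$$
For $\mathcal T=\{j\}$ this is the standard integral for $y_j^\lambda$. Applying that formula to $\sum_jy_j$ and using inclusion–exclusion gives
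$$\Big(\sum_jy_j\Big)^\lambda=\sum_{\mathcal T}(-1)^{|\mathcal T|+1}I_{\mathcal T}(y).\tag{7}$$
The singleton terms already have the required form, so fix $\mathcal T$ with $|\mathcal T|\ge2$.

Let $\bar y$ be the geometric mean of the $y_j$, $j\in\mathcal T$, and write $y_j=\bar ye^{\tau_j}$. Then $\tau$ lies in $\mathcal H=\{\tau\in\mathbb R^{\mathcal T}:\sum_j\tau_j=0\}$. By homogeneity, $I_{\mathcal T}(y)=\bar y^\lambda U(\tau)$, where $U(\tau)=I_{\mathcal T}(e^\tau)$. On $\mathcal H$,
$$0\le U(\tau)\le e^{\lambda\min_j\tau_j}\le e^{-\lambda\|\tau\|_\infty/J}.$$
Therefore $\|U\|_{L^1(\mathcal H)}\le C\lambda^{-J}$.

*Derivatives.* The function $U$ is analytic where all $|\operatorname{Im}\tau_j|<\pi/2$. Suppose all $|\operatorname{Im}\tau_j|\le1$, and put $Y_j=e^{\tau_j}$. Then $\operatorname{Re}Y_j\ge|Y_j|/2$, so
$$|\partial_{\tau_j}(1-e^{-sY_j})|\le s|Y_j|e^{-s|Y_j|/2},\qquad|1-e^{-sY_l}|\le2\min\{1,(s|Y_l|)^\lambda\}.$$
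Differentiate under the integral. Bound each undifferentiated factor by $2$, except that the factor with the smallest $|Y_l|$, if $l\ne j$, is bounded by $2(s|Y_l|)^\lambda$. Since $\lambda\le1/2$, this gives $|\partial_jU|\le C\lambda\min_l|Y_l|^\lambda$.

On a unit polydisc centered in $\mathcal H$ we have $\min_l|Y_l|\le e$. By Cauchy's estimate, every partial derivative of $U$ of order $k\ge1$ is therefore at most $C\lambda k^k$ in modulus on $\mathcal H$.

*Removing high frequencies.* Fix a probability density $\chi$ on $\mathcal H$ whose Fourier transform is supported in the unit ball and which has a finite first moment. Fix $C_0\ge1$ with $\int\|h\|_1\chi(h)\,dh\le C_0$. Put $\Xi=eC_0k$ and
$$\mathsf SU(\tau)=\int U(\tau-h/\Xi)\chi(h)\,dh,\qquad V=U-(I-\mathsf S)^kU.$$
The function $U-V$ is an average of $k$-fold differences of $U$. So on $\mathcal H$,
$$|U-V|\le C\lambda(C_0k/\Xi)^k=C\lambda e^{-k}.$$
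Choose $1\le k\le C\log(1/\delta)$ so that this is at most $2^{-J-3}\lambda\delta$.

The function $V$ is a combination of $\mathsf SU,\dots,\mathsf S^kU$ with total absolute coefficient at most $2^k$. Fourier inversion gives
$$V(\tau)=\int_{\xi\in\mathcal H,\ \|\xi\|\le\Xi}e^{i\langle\xi,\tau\rangle}\hat V(\xi)\,d\xi,\qquad\int|\hat V|\le C\,\Xi^J2^k\lambda^{-J}\le(\lambda\delta)^{-C}.$$

*Passing to real exponents.* For each such $\xi$, let
$$\Phi_\xi(z)=\bar y^\lambda e^{z\langle\xi,\tau\rangle}=\prod_{j\in\mathcal T}y_j^{\lambda/|\mathcal T|+z\xi_j}.$$
Put $\rho=\lambda/(J\Xi)$. For $|\operatorname{Re}z|<\rho$, the real parts of the exponents are nonnegative and sum to $\lambda$. So $|\Phi_\xi(z)|\le(\sum_jy_j)^\lambda$ on this strip. For real $z$ in the strip, $\Phi_\xi(z)$ is a product of the required form.

Apply Lemma 8 with $\eta=(\lambda\delta)^{C'}$, where $C'$ is large enough that $\eta\int|\hat V|\le2^{-J-3}\lambda\delta$. Since $\bar y^\lambda V(\tau)=\int\Phi_\xi(i)\hat V(\xi)\,d\xi$, we obtain
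$$\Big|I_{\mathcal T}(y)-\sum_l\int\Phi_\xi(z_l)\operatorname{Re}\big(a_l\hat V(\xi)\big)d\xi\Big|\le2^{-J-2}\lambda\delta\Big(\sum_jy_j\Big)^\lambda.$$
The nodes $z_l$ and the weights do not depend on $y$. Substituting into (7) defines $\nu$ and gives the error bound. Since $1/\rho\le C\log(1/\delta)/\lambda$,
$$\log\|\nu\|\le Ce^{C/\rho}\log^2\frac1{\lambda\delta}\le\delta^{-C_J/\lambda}.\qquad∎$$

### C Proof of Lemma 3

Let $R$ be the length of a standard Gaussian vector in $\mathbb R^n$, and put $h(s)=\mathbb E\cos(Rs)$. For $w$ uniform on $S^{n-1}$, we have $e^{-\|x\|^2/2}=\mathbb E\,h(\langle w,x\rangle)$.

Let $\varrho(r)\propto r^ne^{-r^2/2}$ be $r$ times the density of $R$, so that $h'(s)=-\int_0^\infty\varrho(r)\sin(rs)\,dr$. We have $\varrho(0)=\varrho'(0)=0$ and
$$\int|\varrho''|\le\mathbb E\big[n(n-1)/R+(2n+1)R+R^3\big]=(4n+2)\,\mathbb ER.$$
Two integrations by parts and $\mathbb ER\le\sqrt n$ give $|h'(s)|\le\sqrt n\min\{1,(4n+2)/s^2\}$. Hence $\int|h'|\le9n$. Also $h(\pm\infty)=0$.

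Let $\sigma$ be the sigmoid, or the ramp $\max(s,0)-\max(s-1,0)$. As $\gamma\to\infty$, the integral $\int\sigma(\gamma(s-b))h'(b)\,db$ tends to $h(s)$ uniformly in $s$. So $G$ is uniformly within $\eta/2$ of
$$\int\sigma(\langle w,x\rangle+b)\,d\tilde\nu(w,b)$$
for some signed measure with $\|\tilde\nu\|\le9n\|\nu\|$.

Half-spaces in $\mathbb R^{n+1}$ have VC dimension $n+2$. Hence every probability measure on $\mathbb R^{n+1}$ has an $N$-point empirical measure that matches it within $C\sqrt{n/N}$ on all half-spaces (Vershynin, 2018, Theorem 8.3.23). For each $x$, the function $(w,b)\mapsto\sigma(\langle w,x\rangle+b)$ is an average of indicators of half-spaces. Sampling the positive and negative parts of $\tilde\nu$ therefore gives uniform error $Cn\|\nu\|\sqrt{n/N}$. Choose $N$ to make this at most $\eta/2$. ∎

### D Proofs of Lemmas 4 and 5

We use standard facts on spherical harmonics (Dai and Xu, 2013). The harmonics of degree $j$ on $S^{m-1}$ form a space of dimension
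$$D_j\ge\max\Big\{\binom{j+m-2}{m-2},\binom mj\Big\}.$$
Its reproducing kernel is $Z_\theta(\omega)=D_jG_j(\langle\theta,\omega\rangle)$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. Every harmonic $Y$ of degree $j$ satisfies $\|Y\|_\infty\le\sqrt{D_j}\|Y\|_2$, and $\|Z_\theta\|_2^2=D_j$. The polynomials $\sqrt{D_j}G_j$ are an orthonormal basis for the law of $s$. This law has density at least $\frac12(1-s^2)^{(m-3)/2}$.

Let $\Pi$ be the orthogonal projection onto the span of $Z_{v_1},\dots,Z_{v_N}$. By the Funk–Hecke formula, the degree-$j$ component of $F(\theta,\cdot)$ lies in this span. Consequently
$$\langle F(\theta,\cdot),Z_\theta-\Pi Z_\theta\rangle=0\ \text{ for all }\theta,\qquad\mathbb E_\theta\|\Pi Z_\theta\|_2^2=\operatorname{rank}\Pi\le N.\tag{8}$$

**Proof of Lemma 4.** Take $j=\ell$, so that $D_\ell\ge\binom{16\ell}\ell\ge16^\ell$. By (8), we can fix $\theta$ with $\|\Pi Z_\theta\|_2^2\le N$. The harmonic $Y=(Z_\theta-\Pi Z_\theta)/D_\ell$ satisfies
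$$|Y|\le1,\qquad|Y(\omega)-G_\ell(s)|\le\sqrt{N/D_\ell}\le2^{-\ell-1}.$$
The zeros $s_1,\dots,s_\ell$ of $G_\ell$ are the eigenvalues of its Jacobi matrix. That matrix has zero diagonal, and its squared off-diagonal entries are
$$\frac{i(i+m-3)}{(2i+m-2)(2i+m-4)}\le\frac im\le\frac1{16},\qquad1\le i<\ell.$$
So all the zeros lie in $[-1/2,1/2]$. For $s\ge3/4$ it follows that
$$G_\ell(s)=\prod_i\frac{s-s_i}{1-s_i}\ge2^{-\ell},$$
and hence $Y\ge2^{-\ell-1}$.

Integrating the density of $s$ over $[7/8,15/16]$, where $1-s^2\ge1/9$, gives $\mathbb P[s\ge7/8]\ge3^{-m}/2$. We may assume $B_2\ge0$. By (8) and $F\ge0$,
$$0=\int F(\theta,\omega)Y(\omega)\,d\omega\ge2^{-\ell-2}3^{-m}B_2-B_1.$$
Since $2^{\ell+2}3^m\le4^m$, the lemma follows. ∎

**Proof of Lemma 5.** By (8), the coefficient of $\sqrt{D_j}G_j$ in the expansion of $\bar F$ is
$$D_j^{-1/2}\,\mathbb E_\theta\langle F(\theta,\cdot),\Pi Z_\theta\rangle.$$
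Its modulus is at most $\sqrt{N/D_j}$.

On $[-1/2,1/2]$ the density of $s$ is at least $2^{-m}$. On an interval of length one, expansion in Legendre polynomials shows that a polynomial of degree $j$ has maximum at most $j+1$ times its $L^2$ norm. So $|\sqrt{D_j}G_j|\le(j+1)2^{m/2}$ on $[-1/2,1/2]$.

Since $D_j\ge(j/m)^{m-2}$, the terms with $j>Km$ have total modulus at most
$$\sqrt N\,2^{m/2}\cdot2m\sum_{j>Km}(j/m)^{2-m/2}\le\sqrt N\,2^{m/2}\cdot2m^2K^{3-m/2}\le(4K^{-1/4})^m$$
on this interval. The last step uses $m\ge16$, $\sqrt N\le2^{m/16}$ and $2m^2\le2^m$. The series thus converges uniformly there, and its sum is the continuous function $\bar F$. The partial sum of degree $Km$ is the required polynomial. ∎

### E Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Rescale so that $W=1$. Let $Q(z)=P'(z)(1-z^2)^j$, and let $b$ maximize $|Q|$ on $[-1,1]$.

By the mean value theorem, $P'\ge\beta$ somewhere in $[-1/4,1/4]$. So $|P'(b)|\ge|Q(b)|\ge(15/16)^j\beta$. Markov's inequality gives $|P'|\le2k^2$ on $[-1,1]$. For $1/2\le|\tau|\le1$ we therefore have $|Q(\tau)|\le2k^2(3/4)^j<(15/16)^j\beta$. Hence $|b|<1/2$.

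Since $\deg Q\le3k$, the Bernstein–Walsh inequality gives
$$|Q(\zeta)|\le|Q(b)|\exp\big(3k\,|\operatorname{Im}\arccos\zeta|\big).$$
On the disc $|\zeta|\le3/4$, the derivatives of $\arccos\zeta$ and $\log(1-\zeta^2)$ are bounded by $2$ and $4$ respectively. For $|z|\le1/4$ we conclude that $|P'(b+z)|\le|P'(b)|e^{(6k+4j)|z|}$, and $6k+4j\le10k$. ∎

**Proof of Lemma 7.** All constants are absolute. We may assume $\lambda\le10^{-5}$. On the disc $|z|\le1/\lambda$ we have $|p_1'-1|\le4$, so the Schwarz lemma gives $|p_1'(z)-1|\le4\lambda|z|$ there. Hence
$$|p_1(z)-z|\le1\qquad(|z|\le100).\tag{9}$$

*A bound in the complex plane.* Every polynomial $P$ satisfies
$$\max_{|z|\le10}\log|P(z)|\le C\int_{\mathbb R}\frac{\log^+|P(s)|}{1+s^2}\,ds.\tag{10}$$
To see this, bound $\log|P(z)|$ by the mean of $\log^+|P|$ over the unit disc centered at $z$. At each point $x+iy$ with $y\ne0$, bound $\log^+|P|$ by its Poisson integral over the real line. Then use
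$$\int_{-11}^{11}\frac{|y|\,dx}{(s-x)^2+y^2}\le\frac C{1+s^2}\qquad(0<|y|\le11).$$

The hypotheses give $|p_2(\tau)|\le(|\tau|+4)e^{\lambda|\tau|}$ on $[-T,T]$. Outside this interval, Chebyshev's bound gives $|p_2(\tau)|\le(2|\tau|/T)^{\lambda T}\max_{[-T,T]}|p_2|$. So on the real line
$$\log|p_2(\tau)|\le\log(|\tau|+4)+\lambda\varphi(\tau),\qquad\varphi(\tau)=\begin{cases}|\tau|,&|\tau|\le T,\\ T\log(2e|\tau|/T),&|\tau|>T.\end{cases}$$
Under the additional hypothesis of the lemma, we may replace $\varphi$ by $0$ on $[-T,T]$. Let $\Gamma=1$ in that case and $\Gamma=\log T$ otherwise. For $R\ge1$,
$$\int\frac{\varphi(Rs)}{1+s^2}\,ds=R\int\frac{\varphi(\tau)}{R^2+\tau^2}\,d\tau\le CR\Gamma.$$
Applying (10) to $p_2(Rz)/R$ gives
$$\max_{|z|\le10R}|p_2(z)|\le CR\,e^{CR\lambda\Gamma}.\tag{11}$$

*The corner of $g$.* Suppose that $R\ge100$ and $R\lambda\Gamma\le1$. By (11) and Cauchy's estimate, $|p_2''|\le C/R$ on $[-100,100]$. So
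$$|p_2(100)+p_2(-100)-2p_2(0)|\le C/R.$$
On the other hand $p_2(0)\ge-4$, while (9) and $g(100)>99$ give $p_2(\pm100)\le-93$. This is a contradiction when $R$ is a large absolute constant. Therefore
$$\lambda\Gamma\ge c.\tag{12}$$
With $\Gamma=1$, this is the last statement of the lemma. From now on take $\Gamma=\log T$.

*The branch point of $g$.* Consider the domain
$$\Omega=\{z:\tfrac12<\operatorname{Re}z<3,\ -1<\operatorname{Im}z<4\}\ \cup\ \{z:|z-i\pi|<1\}.$$
On $\Omega$ we have $|z|\le5$. The function $(1+e^{-2z})/2$ avoids $(-\infty,0]$ there and has modulus in $[1/6,6]$. So, with the principal logarithm,
$$g(z)=z+\log\frac{1+e^{-2z}}2$$
extends $g$ analytically to $\Omega$. This extension has $|g|\le10$ and $g(i\pi)=i\pi$.

Let $Q_\pm(z)=p_2(\pm z)-p_1(-g(z))$. By (9) and by (11) with $R=1$, both functions are bounded by $CT^{C\lambda}$ on $\Omega$. Since $g$ is even on the real line, both are bounded by $9\delta$ on $[1,2]$.

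Let $\vartheta\in(0,1)$ be the harmonic measure of $[1,2]$ at $i\pi$ in $\Omega\setminus[1,2]$. It is an absolute constant. The maximum principle for $\log|Q_\pm|$ (the two-constants theorem) gives
$$|Q_\pm(i\pi)|\le C\delta^\vartheta T^{C\lambda}.$$
Because $p_2$ has real coefficients, $p_2(i\pi)+p_2(-i\pi)$ is real. By (9),
$$\big|\operatorname{Im}\big(Q_+(i\pi)+Q_-(i\pi)\big)\big|=2\,|\operatorname{Im}p_1(-i\pi)|\ge2(\pi-1).$$
Hence $\lambda\log T\ge c\log(1/\delta)-C$. Together with (12), this gives $\lambda\log T\ge c\log(1/\delta)$. ∎

## References

- V. I. Arnold. On the representability of a function of two variables in the form χ[φ(x)+ψ(y)]. *Uspekhi Mat. Nauk* 12, 1957.
- A. R. Barron. Neural net approximation. *Yale Workshop on Adaptive and Learning Systems*, 1992.
- P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448, 2025.
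- C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- R. C. Buck. Nomographic functions are nowhere dense. *Proc. Amer. Math. Soc.* 85, 1982.
- G. H. L. Cheang and A. R. Barron. A better approximation for balls. *J. Approx. Theory* 104, 2000.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
- G. Freud, A. Giroux and Q. I. Rahman. Sur l'approximation polynomiale avec poids exp(−|x|). *Canad. J. Math.* 30, 1978.
- S. Jalali, C. Nuzman and I. Saniee. Efficient deep learning of GMMs. arXiv:1902.05707, 2019.
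- P. C. Kainen, V. Kůrková and A. Vogt. A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves. *J. Approx. Theory* 147, 2007.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3, 2007.
- V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.
- L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *J. Mach. Learn. Res.* 23, 2022.
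- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.
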